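\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Short Convergence Proof for Latent Space Estimation\\ from a Local View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A member of a social network often sees only the edges that touch their own
friends. Wang, Han, Wu and Wang showed that projected gradient descent can fit
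a latent space model from this view, converging linearly up to a statistical
error and a bias caused by neighborhood imbalance. We give a short proof. Two
elementary deterministic lemmas treat balanced, imbalanced and random
neighborhoods at once. They yield the full likelihood theorem and the balanced
theorem as stated, under a weaker covariate assumption, and they remove a factor
of the inverse neighborhood ratio from the limiting noise term. The conditional
theorem for a general neighborhood follows whenever the recentered true
positions lie in the constraint set, which is automatic after a slight
enlargement of that set. A counterexample shows that this qualification cannot
be omitted.
\end{abstract}

\section{Introduction}

Latent space models \citep{hoff} explain the edges of a network through
unobserved positions of its nodes. When every edge is recorded, projected
gradient descent on the likelihood estimates these positions quickly and with
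known accuracy \citep{ma}.

A single individual knows much less. In the partial information framework of
\citet{han}, a pair of nodes is observed only if one of them belongs to the
individual's neighborhood, so an entire principal block of the adjacency matrix
is missing. \citet{wang} adapted projected gradient descent to this setting.
They established convergence in three stages: for a fixed balanced neighborhood
(their Theorem~1), for a fixed general neighborhood (Theorem~2), and finally for
the full likelihood, where the neighborhood is random (Theorem~3). This paper
replaces the three stages by one deterministic argument.

\subsection{Related work and preview of contributions}

The algorithm, error metric and imbalance measure are those of \citet{wang}, as
is the observation that blockwise centering separates the degree parameters from
the positions. We use none of their lemmas. Their main text has separate
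comparison lemmas for the balanced and imbalanced cases, and refers to
supplementary lemmas numbered up to at least S13. We did not have access to that
supplement, so our comparison with their proof rests on the main text.

The general plan of expanding a squared distance and applying strong convexity
and smoothness is standard \citep{chen,ma}, and the use of stable rank to
separate the covariate comes from \citet{ma}. Our bound on the fully observed
block is a version of Lemma~5.4 of \citet{tu}, which we reprove. Passing from
that block to the other rows is the familiar Nystr\"om idea; see \citet{chan}
for low-rank recovery under the same sampling pattern. A bias due to an
infeasible true parameter appears, in another problem, in \citet{bahmani}. More
recent analyses treat general low-rank losses \citep{cui}, fully observed
networks \citep{tian} and randomly masked edges \citep{dalavai}. We know of no
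other proof of the theorems considered here.

Our contributions are as follows.
\begin{itemize}
\item We measure every error by one number, the error on the observed entries.
Masking at most doubles the rank of a matrix, so the noise and the covariate can
be compared with this number at no loss. The size and conditioning of the
neighborhood then enter the contraction through a single inequality.
\item We analyze all parameters in one gradient step. Imbalance, nonconvexity
and the data-dependent step size form one remainder, absorbed by one use of the
Cauchy--Schwarz inequality. No auxiliary error metric and no separate balanced
analysis are needed.
\item We allow the target of the iteration to lie outside the constraint set.
This can happen for imbalanced neighborhoods. We show that it is harmless for
Theorem~3 of \citet{wang}, but requires a small correction to their Theorem~2.
\end{itemize}

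\subsection{Outline of the paper}

Sections~\ref{sec:setup} and~\ref{sec:alg} recall the model and the algorithm.
Section~\ref{sec:results} states the theorems, numbered as in \citet{wang}, and
Section~\ref{sec:disc} comments on the method. The complete proof occupies
Supplementary Sections~\ref{sec:det} and~\ref{sec:proofs}. Its only outside
inputs, beyond textbook facts, are Bernstein's inequality and a spectral norm
bound for random graphs. Supplementary Section~\ref{sec:counter} contains the
counterexample and is not used in the proof.

\section{Problem setup}\label{sec:setup}

\subsection{Individual-centered partial information}

Let $A$ be the adjacency matrix of an undirected graph on $[n]$ without loops.
The neighborhood of node~1 is $\cS=\{1\}\cup\{i:A_{1i}=1\}$. Put $n_S=|\cS|$ and
$r_S=n_S/n$, and let $S$ be the diagonal matrix indicating $\cS$. The data are
$B=S(A)$, where
\begin{equation}\label{eq:mask}
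S(M)=SM+(I-S)MS=M-(I-S)M(I-S).
\end{equation}
The map $S(\cdot)$ is an orthogonal projection for the trace inner product. By
\eqref{eq:mask}, it at most doubles the rank and the operator norm.

In the \emph{full likelihood setting}, $\cS$ is random. In the \emph{conditional
setting}, \citet{wang} discard the edges and parameters of node~1 and keep the
same notation. Accordingly, in that setting all symbols refer to the remaining
network, in which $\cS$ is a fixed nonempty set.

\subsection{The latent space model with covariates}

Let $X$ be a known symmetric matrix with zero diagonal. For
$x=(Z,\alpha,\beta)\in\R^{n\times k}\times\R^n\times\R$, with $z_i^\top$ the
rows of $Z$, define
\[
\Theta(x)=\alpha1_n^\top+1_n\alpha^\top+\beta X+ZZ^\top .
\]
Stars mark the true parameters, $G^\star=Z^\star Z^{\star\top}$, and
$P=\sigma(\Theta^\star)$, where $\sigma(u)=1/(1+e^{-u})$ acts entrywise. The
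variables $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The
parameter space $\mathcal F_\Theta$ is given by
\[
1_n^\top Z^\star=0,\qquad
\max_i\|z_i^\star\|^2,\ \ 2\|\alpha^\star\|_\infty,\ \
|\beta^\star|\max_{i,j}|X_{ij}|\ \le\frac{M_1}{3},\qquad
\max_{i\ne j}\Theta^\star_{ij}\le-M_2<0 .
\]
In particular $|\Theta^\star_{ij}|\le M_1$, $M_2\le M_1$ and
$\|Z^\star\|_\op^2\le nM_1/3$. The quantities $k,M_1,M_2,X$ and $r_S$ may depend
on $n$.

\subsection{Notation}

Subscripts $S$ and $\bar S$ select the rows, or blocks, indexed by $\cS$ and its
complement. The vector $1_I\in\R^n$ indicates the set $I$, and $\sigma_j(M)$ is
the $j$th largest singular value of $M$. The positive constants $c,C$ may change
between occurrences, and $\asymp$ denotes equality up to such constants. We
write w.h.p.\ for probability at least $1-n^{-c}$ for all large $n$.

\section{Parameter estimation}\label{sec:alg}

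Let $J$ be the orthogonal projection that centers a vector separately on $\cS$
and on $\cS^c$. Let $\Pi$ be the Euclidean projection onto
$\cC=\cC_Z\times\cC_\alpha\times\cC_\beta$, where
\begin{gather*}
\cC_Z=\{Z:JZ=Z,\ \max_i\|z_i\|\le\varrho\},\\
\cC_\alpha=\{\alpha:2\|\alpha\|_\infty\le M_1/3\},\qquad
\cC_\beta=\{\beta:|\beta|\max_{i,j}|X_{ij}|\le M_1/3\}.
\end{gather*}
\citet{wang} take $\varrho^2=M_1/3$. We allow any
$\varrho^2\in[M_1/3,\,M_1/3+1]$. With their step sizes substituted, their
Algorithm~1 starts from $x^0=(Z^0,\alpha^0,\beta^0)$ and iterates the map
$x\mapsto x^+=\Pi(x-\eta g)$, where $\Gamma=S(\sigma(\Theta(x)))-B$ and
\begin{equation}\label{eq:g}
g=\left(\frac{\Gamma Z}{\|Z^0\|_\op^2},\ \
\Big(\frac{S}{2n}+\frac{I-S}{2n_S}\Big)\Gamma1_n,\ \
\frac{\langle\Gamma,X\rangle}{2\|S(X)\|_\F^2}\right).
\end{equation}
The iterates are $x^t=(Z^t,\alpha^t,\beta^t)$. We do not assume $x^0\in\cC$.

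\section{Theoretical results}\label{sec:results}

Write $\cZ=JZ^\star$ for the recentered true positions. The error metric is
\[
e_t=\|\cZ\|_\op^2\min_{O^\top O=I_k}\|Z^t-\cZ O\|_\F^2
+2\|S((\alpha^t-\alpha^\star)1_n^\top)\|_\F^2
+(\beta^t-\beta^\star)^2\|S(X)\|_\F^2 .
\]
Further set $\Delta_{G^t}=Z^tZ^{t\top}-G^\star$,
$\Delta_{\Theta^t}=\Theta(x^t)-\Theta^\star$, $m=\sum_{j\in\cS}z_j^\star$, and
\[
\kappa'=\frac{\sigma_1(\cZ)}{\sigma_k(\cZ_S)},\qquad
\gamma_S=\min\{r_S,(\kappa')^{-4}\},\qquad
\psi_n^2=e^{2M_1}k\max\{ne^{-M_2},\log n\}.
\]
Throughout, $\eta>0$ is at most a small absolute constant, $C_1$ is a
sufficiently large constant, and the constants $\xi,C,C'$ are uniform over
$\mathcal F_\Theta$.

\begin{assumption}[Initialization]\label{as:init}
$e_0\le c\gamma_S\|\cZ\|_\op^4e^{-M_1}$ for a sufficiently small $c$.
\end{assumption}

\begin{assumption}[Covariates]\label{as:X}
$\|S(X)\|_\F^2/\|S(X)\|_\op^2\ge32k$.
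\end{assumption}

\citet{wang} require this ratio to exceed a large multiple of $k/r_S^2$, and
also bound the stable rank of $X$ from below, so Assumption~\ref{as:X} is
weaker than theirs.

\subsection{Conditional likelihood with a balanced neighborhood}

The two conditional theorems have the same form. For a number $U\ge0$, the
signal condition is
\begin{equation}\label{eq:signal}
\|\cZ\|_\op^2\ge C_1\gamma_S^{-1}r_S^{-1/2}e^{M_1}
\max\big\{\sqrt{nke^{M_1-M_2}},\,U\big\}.
\end{equation}
The first conclusion is that, for all $t\ge0$,
\begin{equation}\label{eq:con1}
e_t\le\Big(1-\frac{\eta\xi\gamma_S}{e^{M_1}}\Big)^te_0
+\frac{C}{\gamma_S}\Big(\psi_n^2+\frac{e^{M_1}U^2}{r_S}\Big).
\end{equation}
The second is that, for all
$T\ge T_0=\log\big(\frac{e^{3M_1-M_2}}{\gamma_S^2r_SM_1^2nk}\big)\big/
\log\big(1-\frac{\eta\xi\gamma_S}{e^{M_1}}\big)$,
\begin{equation}\label{eq:con2}
\|\Delta_{G^T}\|_\F^2,\quad\|S(\Delta_{\Theta^T})\|_\F^2,\quad
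\frac{\|\Delta_{\Theta^T}\|_\F^2}{\max\{r_S^{-1},\|X\|_\F^2/\|S(X)\|_\F^2\}}
\ \le\ \frac{C'(\psi_n^2+e^{M_1}U^2)}{\gamma_Sr_S}.
\end{equation}

\begin{theorem}[Balanced neighborhood]\label{thm:1}
In the conditional setting, suppose that $m=0$, that
Assumptions~\ref{as:init} and~\ref{as:X} hold, and that \eqref{eq:signal} holds
with $U=0$. Then \eqref{eq:con1} and \eqref{eq:con2} hold w.h.p.\ with $U=0$.
\end{theorem}

\begin{remark}
The noise term in \eqref{eq:con1} is $\psi_n^2/\gamma_S$. The corresponding term
in \citet{wang} is $\psi_n^2/(\gamma_Sr_S)$.
\end{remark}

\subsection{Conditional likelihood with a general neighborhood}

The imbalance measure of \citet{wang}, and an upper bound for it, are
\[
U_S=n^{-1/2}\|Z^\star m\|\qquad\text{and}\qquad
\bar U_S=n^{-1/2}\|Z^\star\|_\op\|m\| .
\]

\begin{theorem}[General neighborhood]\label{thm:2}
In the conditional setting, suppose that $r_S\le c_0$ for a constant $c_0<1$ and
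that Assumptions~\ref{as:init} and~\ref{as:X} hold. Then \eqref{eq:signal}
implies \eqref{eq:con1} and \eqref{eq:con2} w.h.p.\ in each of these cases:
\begin{enumerate}
\item[(a)] $U=U_S$ and $\cZ\in\cC_Z$;
\item[(b)] $U=U_S$ and $\varrho^2=M_1/3+1$;
\item[(c)] $U=\bar U_S$.
\end{enumerate}
\end{theorem}

Theorem~2 of \citet{wang} takes $U=U_S$ and $\varrho^2=M_1/3$, without assuming
$\cZ\in\cC_Z$. Case (b) gives its bounds on all of $\mathcal F_\Theta$, changing
only the projection radius. With the original radius, case (a) gives them when
the target is feasible, and case (c) gives them when $Z^\star$ has bounded
condition number, since then $\bar U_S\asymp U_S$. Some qualification is
unavoidable, because recentering can push rows of $Z^\star$ out of the ball.

\begin{proposition}\label{prop:counter}
Let $k=M_1=3$ and $\varrho^2=M_1/3$. For every $C'$ and every choice of the
constants in the hypotheses, there are models with $n\to\infty$ that satisfy all
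hypotheses of Theorem~2 of \citet{wang} and in which, w.h.p.,
$\|\Delta_{G^T}\|_\F^2>C'(\gamma_Sr_S)^{-1}(\psi_n^2+e^{M_1}U_S^2)$ for
infinitely many $T$.
\end{proposition}

\subsection{The full likelihood}

The final theorem needs no qualification and holds with the original radius.
Define
\[
p_S=\frac1n\sum_iP_{1i},\qquad
\delta_n=\Big\|\sum_iP_{1i}z_i^\star\Big\|,\qquad
\cU_S^2=\frac{\|Z^\star\|_\op^2}{n}\max\{knp_SM_1\log n,\ \delta_n^2\}.
\]

\begin{assumption}\label{as:full}
We have $p_S\le c_0$ for a constant $c_0<1$. W.h.p., Assumption~\ref{as:X}
holds, $\kappa'=O(\sqrt{k/p_S})$, $\|\cZ\|_\op^2=\Omega(n/k)$, and
$e_0\le cp_S^2n^2k^{-4}e^{-M_1}$ for a sufficiently small $c$.
\end{assumption}

These conditions are implied by those of \citet[Section~4.3]{wang}.

\begin{theorem}[Full likelihood]\label{thm:3}
Suppose that Assumption~\ref{as:full} holds and that
\begin{equation}\label{eq:signal3}
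p_S^{5/2}e^{(M_2-3M_1)/2}\min\big\{\sqrt{nke^{M_1-M_2}}/\cU_S,\,1\big\}
\ge C_1k^{7/2}n^{-1/2}.
\end{equation}
Put $Q_n=k^2p_S^{-3}(\psi_n^2+e^{M_1}\cU_S^2)$. Then w.h.p., for all $t\ge0$ and
all
$T\ge\log\big(\frac{e^{3M_1-M_2}k^7}{p_S^5n}\big)\big/
\log\big(1-\frac{\eta\xi p_S^2}{e^{M_1}k^2}\big)$,
\[
e_t\le\Big(1-\frac{\eta\xi p_S^2}{e^{M_1}k^2}\Big)^te_0+CQ_n,\qquad
\|\Delta_{G^T}\|_\F^2,\ \|S(\Delta_{\Theta^T})\|_\F^2\le C'Q_n .
\]
If also $\|X\|_\F^2/\|S(X)\|_\F^2=O(p_S^{-1})$ w.h.p., then w.h.p.\
$\|\Delta_{\Theta^T}\|_\F^2\le C'Q_n/p_S$ for the same $T$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The proof explains the two terms in $\gamma_S$. The block within $\cS$
determines the parameters of the neighbors, and the cross block then determines
those of everyone else. This two-step recovery costs a factor $r_S^{-1}$ for the
degree parameters and $(\kappa')^4$ for the positions. The rest of the iteration
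analysis uses only general properties of the mask, so it may extend to other
observation patterns for which an analogue of Lemma~\ref{lem:curv} holds. We
have not considered whether the rates are optimal or how to construct the
initial point.

\clearpage
\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{proposition}{0}\renewcommand{\theproposition}{S\arabic{proposition}}
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Deterministic analysis}\label{sec:det}

In this section $A$ and $\cS$ are fixed, Assumption~\ref{as:X} holds, and all
constants are absolute. The target is $y=(Y,\alpha^\star,\beta^\star)$, where
$JY=Y$ and $\sigma_k(Y_S)>0$. The theorems use $Y=\cZ$. Put
\[
L=\|Y\|_\op,\qquad s=\sigma_k(Y_S),\qquad\gamma=\min\{r_S,(s/L)^4\},\qquad
\Phi(x)=S(\Theta(x)).
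\]
Distances between triples are taken in the Hilbert norm
\[
\|x\|_Y^2=L^2\|Z\|_\F^2+2n\|\alpha_S\|^2+2n_S\|\alpha_{\bar S}\|^2
+\beta^2\|S(X)\|_\F^2 ,
\]
whose two middle terms sum to $2\|S(\alpha1_n^\top)\|_\F^2$. Let
$e(x)=\min_O\|x-(YO,\alpha^\star,\beta^\star)\|_Y^2$ over orthogonal $O$, so
that $e_t=e(x^t)$ when $Y=\cZ$. Since $\cC$ is a product and $\cC_\alpha$ is a
box, $\Pi$ is also the projection in this norm. The triangle inequality gives
\begin{equation}\label{eq:lip}
\|\Phi(x)-\Phi(x')\|_\F\le C\|x-x'\|_Y\qquad\text{if }\|Z\|_\op,\|Z'\|_\op\le3L .
\end{equation}
Let $E=S(A-P)$ and $\cK=\{M+\theta S(X):\rank M\le8k,\ \theta\in\R\}$. Noise,
bias and infeasibility are measured by
\[
\nu=\sup_{V\in\cK,\ \|V\|_\F\le1}|\langle E,V\rangle|,\qquad
b=\|S(G^\star-YY^\top)\|_\F,\qquad d=\dist(y,\cC).
\]
Replacing $Y$ by $YO$ changes none of $L,s,e(\cdot),\Phi(y),b,d$, so we may
rotate $Y$ freely.

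\subsection{The observed error controls the parameter error}

If $\rank M\le8k$, then
$|\langle M,S(X)\rangle|\le\sqrt{8k}\|M\|_\F\|S(X)\|_\op
\le\frac12\|M\|_\F\|S(X)\|_\F$. Hence
\begin{equation}\label{eq:split}
\|M\|_\F^2+\theta^2\|S(X)\|_\F^2\le2\|M+\theta S(X)\|_\F^2 .
\end{equation}

\begin{lemma}\label{lem:curv}
If $JZ=Z$ and $\|Z\|_\op\le2L$, then
$\gamma\,e(x)\le72\|\Phi(x)-\Phi(y)\|_\F^2$.
\end{lemma}

\begin{proof}
Put $K=ZZ^\top-YY^\top$, $a=\alpha-\alpha^\star$ and $N=a1_n^\top+1_na^\top$.
Blockwise centering gives $S(K)1_n=0$, so $S(K)$ is orthogonal to $S(N)$. Since
$\rank S(K+N)\le2(2k+2)\le8k$, \eqref{eq:split} yields
\begin{equation}\label{eq:pyth}
\|S(K)\|_\F^2+\|S(N)\|_\F^2+(\beta-\beta^\star)^2\|S(X)\|_\F^2
\le2\|\Phi(x)-\Phi(y)\|_\F^2 .
\end{equation}

\emph{Degree parameters.} We have
$\|N_{SS}\|_\F^2=2n_S\|a_S\|^2+2(1^\top a_S)^2$, and the cross block gives
$\sqrt{n_S}\|a_{\bar S}\|\le\|N_{\bar SS}\|_\F+\sqrt n\|a_S\|$. Therefore
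\[
2n\|a_S\|^2+2n_S\|a_{\bar S}\|^2\le6n\|a_S\|^2+4\|N_{\bar SS}\|_\F^2
\le3r_S^{-1}\|S(N)\|_\F^2 .
\]

\emph{Positions.} By the polar decomposition, rotate $Y$ so that $Y_S^\top Z_S$
is symmetric positive semidefinite. Put $D=Z-Y$ and $W=Z_S+Y_S$. Then
$W^\top D_S$ is symmetric, $W^\top W\succeq s^2I$, and
$2K_{SS}=WD_S^\top+D_SW^\top$. Thus
\[
4\|K_{SS}\|_\F^2=2\|D_SW^\top\|_\F^2+2\|W^\top D_S\|_\F^2\ge2s^2\|D_S\|_\F^2 .
\]
The cross block $K_{\bar SS}=D_{\bar S}Y_S^\top+Z_{\bar S}D_S^\top$ gives
$s\|D_{\bar S}\|_\F\le\|K_{\bar SS}\|_\F+2L\|D_S\|_\F$. Together these imply
$L\|D\|_\F\le6(L/s)^2\|S(K)\|_\F$. Substitute both bounds into \eqref{eq:pyth}.
\end{proof}

\subsection{One step of the algorithm}

Let $\tau=e^{-M_1}/11$. Then $\sigma'\le1/4$ everywhere and $\sigma'\ge\tau$ on
$\mathcal I=[-M_1-1,M_1+1]$. This interval contains the entries of
$\Theta^\star$ and of $\Theta(x)$ for every $x\in\cC$.

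\begin{lemma}\label{lem:step}
There is an absolute $c_1>0$ with the following property. Suppose that
$\eta\le c_1$ and that $e(x),e(x^0),d^2\le c_1^2\tau\gamma L^4$. Then
$h=\|\Phi(x)-\Phi(y)\|_\F+\dist(x,\cC)$ satisfies $\gamma e(x)\le Ch^2$ and
\begin{equation}\label{eq:step}
e(x^+)\le e(x)-\tfrac18\eta\tau h^2+C\eta(\nu^2/\tau+b^2+d^2)
+2d^2\,\mathbf 1\{x\notin\cC\}.
\end{equation}
\end{lemma}

\begin{proof}
Rotate $Y$ so that $e(x)=\|x-y\|_Y^2$, and put $D=Z-Y$ and
$\omega=L^2/\|Z^0\|_\op^2$. The hypotheses give
$\|D\|_\F\le c_1\sqrt{\tau\gamma}L$, $\|Z\|_\op\le2L$ and
$|\omega-1|\le Cc_1\sqrt{\tau\gamma}$. Assume first that $x\in\cC$, so that
$\gamma e(x)\le Ch^2$ by Lemma~\ref{lem:curv}.

\emph{The gradient.} Write $\Gamma=R-E$ with $R=S(\sigma(\Theta(x))-P)$. By
\eqref{eq:g}, every triple $u=(W,a,\theta)$ satisfies
\[
2\langle g,u\rangle_Y=\langle\Gamma,V(u)\rangle,\qquad
V(u)=S\big(\omega(WZ^\top+ZW^\top)+a1_n^\top+1_na^\top+\theta X\big).
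\]
Here $V(u)\in\cK$ and $\|V(u)\|_\F\le C\|u\|_Y$. Taking $u=g$ gives
\begin{equation}\label{eq:gnorm}
\|g\|_Y^2\le C(\|R\|_\F^2+\nu^2).
\end{equation}

\emph{Descent.} Let $V=V(x-y)$. Since $DZ^\top+ZD^\top=ZZ^\top-YY^\top+DD^\top$,
\[
V-(\Phi(x)-\Phi(y))=S\big(DD^\top+(\omega-1)(DZ^\top+ZD^\top)\big).
\]
The right side has Frobenius norm at most
$Cc_1\sqrt{\tau\gamma e(x)}\le\sqrt\tau h/4$ for small $c_1$. With
$H=\Phi(x)-S(\Theta^\star)$, it follows that $\|V\|_\F\le2h$ and
$\|V-H\|_\F\le b+\sqrt\tau h/4$. The bounds on $\sigma'$, applied entrywise,
give $\langle R,H\rangle\ge4\|R\|_\F^2$ and
$\langle R,H\rangle\ge\tau\|H\|_\F^2$. As $h\le\|H\|_\F+b$, the latter implies
\begin{equation}\label{eq:mono}
\langle R,H\rangle\ge\tau(h^2/2-b^2).
\end{equation}
Averaging the two lower bounds,
\begin{align}
\langle\Gamma,V\rangle
&=\langle R,H\rangle+\langle R,V-H\rangle-\langle E,V\rangle\notag\\
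&\ge2\|R\|_\F^2+\tfrac\tau2(h^2/2-b^2)-\|R\|_\F(b+\sqrt\tau h/4)-2\nu h\notag\\
&\ge\|R\|_\F^2+\tau h^2/8-b^2-16\nu^2/\tau.\label{eq:descent}
\end{align}
The last line uses
$\|R\|_\F(b+\sqrt\tau h/4)\le\|R\|_\F^2+b^2/2+\tau h^2/32$ and
$2\nu h\le\tau h^2/16+16\nu^2/\tau$.

\emph{Projection.} Put $v=x-\eta g$ and $\ell=\|v-x^+\|_Y=\dist(v,\cC)$.
Convexity of $\cC$ gives $\langle v-x^+,x^+-\Pi y\rangle_Y\ge0$, and hence
$\langle v-x^+,x^+-y\rangle_Y\ge-\ell d$. So
$\|x^+-y\|_Y^2\le\|v-y\|_Y^2-\ell^2+2\ell d$, which implies
\begin{equation}\label{eq:proj}
e(x^+)\le e(x)-\eta\langle\Gamma,V\rangle+\eta^2\|g\|_Y^2-\ell^2+2\ell d .
\end{equation}
Since $x\in\cC$, we have $\ell\le\eta\|g\|_Y$. For small $\eta$,
\eqref{eq:gnorm} gives $\eta\|g\|_Y^2+2\|g\|_Yd\le\|R\|_\F^2+\nu^2+Cd^2$. Insert
this and \eqref{eq:descent} into \eqref{eq:proj}. The terms in $\|R\|_\F^2$
cancel, leaving \eqref{eq:step}.

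\emph{An infeasible starting point.} Now let $\delta=\dist(x,\cC)>0$. Since
$\delta\le\sqrt{e(x)}+d\le L^2$, \eqref{eq:lip} applies to $x$ and $\Pi x$. The
point $(JZ,\alpha,\beta)$ is within $\delta$ of $x$, so Lemma~\ref{lem:curv} at
that point and \eqref{eq:lip} again give $\gamma e(x)\le Ch^2$. Let
$\tilde\Theta$ be $\Theta(x)$ truncated entrywise to $\mathcal I$. Then
\[
\langle R,H\rangle\ge\tau\|S(\tilde\Theta-\Theta^\star)\|_\F^2,\qquad
\|S(\tilde\Theta)-\Phi(x)\|_\F\le\|\Phi(\Pi x)-\Phi(x)\|_\F\le C\delta .
\]
Thus \eqref{eq:mono}, and with it \eqref{eq:descent}, holds with $b+C\delta$ in
place of $b$. In \eqref{eq:proj}, the bound $\delta\le\ell+\eta\|g\|_Y$ gives
\[
-\ell^2+2\ell d\le-\ell^2/2+2d^2\le-\delta^2/4+\eta^2\|g\|_Y^2/2+2d^2 .
\]
For small $\eta$, the term $-\delta^2/4$ absorbs the new term $C\eta\delta^2$,
and $\frac32\eta\|g\|_Y^2\le\|R\|_\F^2+\nu^2$. This proves \eqref{eq:step}.
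\end{proof}

\begin{proposition}\label{prop:det}
Let $F=\gamma^{-1}e^{M_1}(e^{M_1}\nu^2+b^2+d^2)$. There are absolute
$c,\xi,C>0$ such that, if $\eta\le c$ and
$\max\{e(x^0),F\}\le c\gamma L^4e^{-M_1}$, then every iterate satisfies the
hypotheses of Lemma~\ref{lem:step}, and
\[
e(x^t)\le(1-\eta\xi\gamma e^{-M_1})^te(x^0)+CF\qquad(t\ge0).
\]
\end{proposition}

\begin{proof}
Put $\zeta=\eta\xi\gamma e^{-M_1}$ with $\xi$ small. Note that $d^2\le F$ and
that $x^t\in\cC$ for $t\ge1$. Whenever Lemma~\ref{lem:step} applies to $x^t$, it
gives
\[
e(x^{t+1})\le(1-\zeta)e(x^t)+C_2\zeta F+2F\,\mathbf 1\{t=0\}
\]
with $C_2$ absolute. Inductively, $e(x^t)\le(1-\zeta)^te(x^0)+(C_2+2)F$. For
small $c$ this is at most $c_1^2\tau\gamma L^4$, so the induction continues.
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

Take $Y=\cZ$, so that $\gamma=\gamma_S$ and $L^2\le\|Z^\star\|_\op^2\le nM_1/3$.
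Let $b_0=\|G^\star-\cZ\cZ^\top\|_\F\ge b$. Under the hypotheses of
Proposition~\ref{prop:det} we have $\|Z^t\|_\op\le2L$. The triangle inequality
and $n\|\alpha^t-\alpha^\star\|^2\le e_t/r_S$ then give
\begin{equation}\label{eq:convert}
\|\Delta_{G^t}\|_\F^2,\quad\|S(\Delta_{\Theta^t})\|_\F^2,\quad
\frac{\|\Delta_{\Theta^t}\|_\F^2}{\max\{r_S^{-1},\|X\|_\F^2/\|S(X)\|_\F^2\}}
\ \le\ C(e_t+b_0^2).
\end{equation}
It remains to bound $\nu$, $b_0$ and $d$.

\subsection{Noise and bias}

\begin{lemma}\label{lem:noise}
In either setting, if Assumption~\ref{as:X} holds w.h.p., then
$e^{2M_1}\nu^2\le C\psi_n^2$ w.h.p.
\end{lemma}

\begin{proof}
Theorem~5.2 of \citet{lei} states that, for a graph with independent edges and
any $\Lambda\ge\max\{n\max_{i,j}\mathbb EA_{ij},\log n\}$, one has
$\|A-\mathbb EA\|_\op\le C\sqrt\Lambda$ with probability at least $1-1/n$. Take
$\Lambda=\max\{ne^{-M_2},\log n\}$. The matrix $P-\mathbb EA$ is diagonal with
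norm at most one, so \eqref{eq:mask} gives $\|E\|_\op\le C\sqrt\Lambda$ for
every $\cS$.

Let $\bar X=S(X)/\|S(X)\|_\F$. The first row and column contribute at most
$2\|E\|_\op$ to $|\langle E,\bar X\rangle|$. Given $\cS$, the rest is
$2\sum_{1<i<j}\bar X_{ij}(A_{ij}-P_{ij})$, with mean zero and variance at most
$2e^{-M_2}$. By Chebyshev's inequality, its absolute value exceeds
$\sqrt\Lambda$ with probability at most $2/n$. Finally, \eqref{eq:split} gives
$\nu\le\sqrt2\,(\sqrt{8k}\|E\|_\op+|\langle E,\bar X\rangle|)\le C\sqrt{k\Lambda}$.
\end{proof}

\begin{lemma}\label{lem:bias}
If $r_S<1$, then $b_0^2\le4U_S^2/(r_S(1-r_S))$ and
$d^2\le\bar U_S^2/(r_S(1-r_S))$.
\end{lemma}

\begin{proof}
Since $1_n^\top Z^\star=0$, we have $(I-J)Z^\star=wm^\top$, where
$w=1_\cS/n_S-1_{\cS^c}/(n-n_S)$ and $\|w\|^{-2}=nr_S(1-r_S)$. The identity
$G^\star-JG^\star J=(I-J)G^\star+JG^\star(I-J)$ gives
$b_0\le2\|w\|\|Z^\star m\|$.

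Row $i$ of $\cZ$ has norm at most $\varrho+|w_i|\|m\|$. Multiply it by
$\varrho/(\varrho+|w_i|\|m\|)$. This factor is constant on each of the two
blocks, so the resulting matrix lies in $\cC_Z$. Row $i$ moves by at most
$|w_i|\|m\|$, and hence $d\le L\|w\|\|m\|$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:1} and~\ref{thm:2}}

We first reduce case (b) to case (a). Since $\|Z^\star m\|\ge\|\cZ m\|\ge s\|m\|$
and $\gamma L^2\le s^2$, condition \eqref{eq:signal} gives
$s\|m\|\le\sqrt nU_S\le s^2\sqrt{n_S}e^{-M_1}/C_1$. Also $s^2\le n_SM_1/3$ and
$|w_i|\le C/n_S$. For large $C_1$, therefore,
$|w_i|\|m\|\le e^{-M_1}\sqrt{M_1/3}$. Each row of $\cZ$ then has squared norm at
most $(1+e^{-M_1})^2M_1/3\le M_1/3+1$, so $\cZ\in\cC_Z$.

In Theorem~\ref{thm:1} we have $\cZ=Z^\star$ and $b_0=d=0$, and in case (a) we
have $d=0$. With Lemma~\ref{lem:bias}, this shows that $b_0^2+d^2\le CU^2/r_S$
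in every case. By Lemma~\ref{lem:noise}, w.h.p.
\[
F\le C\gamma^{-1}(\psi_n^2+e^{M_1}U^2/r_S).
\]
Condition \eqref{eq:signal} implies $\sqrt ne^{M_1}\le L^2\le ne^{M_1/3}$. Thus
$e^{M_2}\le e^{M_1}\le n^{3/4}$, and $\psi_n^2=nke^{2M_1-M_2}$ for large $n$.
Squaring \eqref{eq:signal} now gives
\[
\gamma L^4e^{-M_1}\ge C_1^2(\gamma r_S)^{-1}\max\{\psi_n^2,e^{M_1}U^2\}.
\]
For large $C_1$, this and Assumption~\ref{as:init} verify the hypotheses of
Proposition~\ref{prop:det}, which yields \eqref{eq:con1}. For $T\ge T_0$, the
first term of \eqref{eq:con1} is at most
\[
\frac{e^{3M_1-M_2}}{\gamma^2r_SM_1^2nk}\cdot c\gamma\Big(\frac{nM_1}3\Big)^2e^{-M_1}
\le\frac{\psi_n^2}{\gamma r_S}.
\]
Hence \eqref{eq:con2} follows from \eqref{eq:convert}.\qed

\subsection{Proof of Theorem~\ref{thm:3}}

Since $M_2\le M_1$, condition \eqref{eq:signal3} implies $p_S\ge n^{-1/5}$,
$k\le n$ and $e^{M_1}\le\sqrt n$. Again $\psi_n^2=nke^{2M_1-M_2}$ for large $n$.

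Bernstein's inequality says that a sum of independent centered variables,
bounded by $a$ and of total variance at most $v$, has absolute value at most
$C(\sqrt{v\log n}+a\log n)$ with probability at least $1-2n^{-2}$. Apply it to
$\sum_{j>1}(A_{1j}-P_{1j})$, with $a=1$ and $v=np_S$. Apply it also to each of
the $k$ coordinates of $\sum_{j>1}(A_{1j}-P_{1j})z_j^\star$, with $a^2=M_1$ and
$v=np_SM_1$. Node~1 adds at most $1$ and $\sqrt{M_1}$, respectively. Thus
w.h.p.
\[
r_S=(1+o(1))p_S,\qquad\|m\|\le\delta_n+C\sqrt{knp_SM_1\log n},
\]
and the second bound gives $\bar U_S\le C\cU_S$. Assumption~\ref{as:full} and
Lemmas~\ref{lem:noise} and~\ref{lem:bias} now show that, w.h.p.,
\[
\gamma\ge cp_S^2/k^2,\qquad\gamma L^4e^{-M_1}\ge cp_S^2n^2k^{-4}e^{-M_1},\qquad
F+b_0^2\le CQ_n .
\]
Squared and rearranged, \eqref{eq:signal3} reads
\[
p_S^2n^2k^{-4}e^{-M_1}\ge C_1^2k^2p_S^{-3}\max\{\psi_n^2,e^{M_1}\cU_S^2\},
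\]
and the right side is at least $C_1^2Q_n/2$. So Proposition~\ref{prop:det}
applies and gives the bound on $e_t$, after decreasing $\xi$. For the stated
$T$, its first term is at most
\[
\frac{e^{3M_1-M_2}k^7}{p_S^5n}\cdot\frac{cp_S^2n^2}{k^4e^{M_1}}
=\frac{ck^2\psi_n^2}{p_S^3}\le Q_n .
\]
The remaining claims follow from \eqref{eq:convert}.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{sec:counter}

We construct a model in which recentering pushes most neighbors just outside the
unit ball. The likelihood prefers to bring them back along a weakly identified
direction, and this distorts the unobserved block.

\paragraph{The model.}
Choose $\varepsilon$ small with $1/\varepsilon$ an integer, then $\mu>0$ small
in terms of $\varepsilon$, and let $n\to\infty$ through suitable multiples.
Constants are absolute unless subscripted. Put
\[
f=\varepsilon^4,\quad q=\varepsilon^7,\quad r_S=f^2,\qquad
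\lambda_1^2=1+f\mu-f^2-q,\quad\lambda_2^2=1-\mu^2,\quad\lambda_3^2=1-f\mu/q .
\]
Split $\cS=I_1\cup I_2$ with $|I_2|=2f|I_1|$, and $\cS^c=I_3\cup I_4$ with
$|I_3|=|I_4|$. The rows of $\cZ$ on $I_1,\dots,I_4$ are, respectively,
\[
(\pm\lambda_1,-f,\pm\sqrt q),\qquad(0,\tfrac12,\pm\tfrac12),\qquad
(\pm\lambda_2,0,0),\qquad(0,0,\pm\tfrac12),
\]
with all sign patterns equally frequent in each group. Obtain $Z^\star$ by
adding $\mu$ to the second coordinate on $\cS$ and subtracting $\mu r_S/(1-r_S)$
from it on $\cS^c$. Then $1_n^\top Z^\star=0$ and $JZ^\star=\cZ$. On $I_1$, the
rows of $\cZ$ have squared norm $1+f\mu$, and those of $Z^\star$ have squared
norm $1-f\mu+\mu^2$. All rows of $Z^\star$ have norm below one.

Take $\alpha_i^\star=-1/2$ and $\beta^\star=0$, and let $X$ be the adjacency
matrix of a perfect matching. The model lies in $\mathcal F_\Theta$ with $M_1=3$
and some $M_2>0$ independent of $n$. The stable ranks of $X$ and $S(X)$ are at
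least $n_S\to\infty$. The columns of $\cZ$ are orthogonal on each block, so
\[
\|\cZ\|_\op^2\asymp n,\qquad\sigma_3(\cZ_S)^2\asymp fn_S,\qquad
\gamma_S\asymp(fr_S)^2,\qquad U_S/\sqrt{r_S}\asymp\varepsilon^2n_S\mu .
\]
As $\psi_n^2=O(n)$, for large $n$ we have
\begin{equation}\label{eq:claimed}
(\gamma_Sr_S)^{-1}(\psi_n^2+e^{M_1}U_S^2)\asymp(\varepsilon^{-2}n\mu)^2 .
\end{equation}

\paragraph{The iterates fit the observed entries.}
Let $Y$ be $\cZ$ with its third column multiplied by $\lambda_3$ on $\cS$ and by
$1/\lambda_3$ on $\cS^c$. Then $Y\in\cC_Z$. The cross blocks of $YY^\top$ and
$\cZ\cZ^\top$ agree, so
\[
\|S(YY^\top-\cZ\cZ^\top)\|_\F\asymp(f\mu/q)fn_S=\varepsilon n_S\mu .
\]
Start the algorithm at $x^0=(Y,\alpha^\star,\beta^\star)$. Both $e_0$ and
$U_S^2$ are at most $C_\varepsilon\mu^2n^2$. Hence Assumption~\ref{as:init} and
\eqref{eq:signal} with $U=U_S$ hold for small $\mu$ and large $n$.

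Now use this $Y$ as the target in Section~\ref{sec:det}. We have $e(x^0)=d=0$
and $\gamma L^4\ge c_\varepsilon n^2$. Lemmas~\ref{lem:noise}
and~\ref{lem:bias} give $\nu^2\le Cn$ w.h.p.\ and $b\le C\varepsilon n_S\mu$. By
Proposition~\ref{prop:det}, \eqref{eq:step} holds at every step. Summing over
$t$ shows that the running averages of $h^2$ are at most $C(\nu^2+b^2)$. By
\eqref{eq:pyth}, for infinitely many $T$ the matrix $K=Z^T(Z^T)^\top-\cZ\cZ^\top$
satisfies
\begin{equation}\label{eq:fit}
\|S(K)\|_\F\le C\varepsilon n_S\mu .
\end{equation}

\paragraph{Such a fit forces a large unobserved error.}
Let $u_1,u_2,u_3\in\R^n$ be columns $1,2,3$ of $\cZ$, restricted to
$I_3,I_2,I_4$ respectively and then divided by their squared norms. Thus
$\cZ^\top(u_1,u_2,u_3)$ is the identity, $\|u_1\|^2\asymp\|u_3\|^2\asymp1/n$, and
$\|u_2\|^2\asymp1/(fn_S)$. Let $v_j$ be column $j$ of $\cZ$, restricted to $I_1$
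and divided by $|I_1|$.

For $i\in I_1$, the vector $\phi_i=1_{\{i\}}-\sum_j\cZ_{ij}u_j$ satisfies
$\cZ^\top\phi_i=0$, so $\phi_i^\top K\phi_i\ge0$. Average over $I_1$. Sign
balance removes the mixed terms and leaves
\begin{equation}\label{eq:avg}
0\le\frac1{|I_1|}\sum_{i\in I_1}K_{ii}-2\sum_{j=1}^3v_j^\top Ku_j
+\lambda_1^2u_1^\top Ku_1+f^2u_2^\top Ku_2+q\,u_3^\top Ku_3 .
\end{equation}
We bound all terms but the last.
\begin{itemize}
\item The rows of the iterate $Z^T$ lie in the unit ball. So $K_{ii}\le-f\mu$ on
$I_1$, and $u_1^\top Ku_1\le(\sum_i|u_{1i}|)^2-1=\lambda_2^{-2}-1\le2\mu^2$.
\item For $j=1,3$, the vector $v_j$ is supported on $\cS$ and has norm at most
$C/\sqrt{n_S}$. By \eqref{eq:fit},
$|v_j^\top Ku_j|\le C\varepsilon\mu\sqrt{r_S}=C\varepsilon f\mu$.
\item The vector $v_2-f^2u_2=-f1_\cS/|I_1|$ lies in the kernel of $K$. Since
$u_2$ is supported on $\cS$, \eqref{eq:fit} gives
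$|v_2^\top Ku_2|=f^2|u_2^\top Ku_2|\le C\varepsilon f\mu$.
\end{itemize}
Therefore \eqref{eq:avg} gives
$q\,u_3^\top Ku_3\ge f\mu-C\varepsilon f\mu-C\mu^2\ge f\mu/2$, and so
$\|K\|_\F\ge cnf\mu/q=c\varepsilon^{-3}n\mu$. By Lemma~\ref{lem:bias},
$\|\Delta_{G^T}-K\|_\F\le C\varepsilon^2n_S\mu$. Hence $\|\Delta_{G^T}\|_\F^2$
is at least $c\varepsilon^{-2}$ times the left side of \eqref{eq:claimed}. This
factor exceeds $C'$ when $\varepsilon$ is small.\qed

\end{document}
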